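# How late is too late? Optimistically universal learning with delayed feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential strategy is optimistically universal if it is consistent for all measurable reward mechanisms on every context process on which some strategy is. With immediate feedback, such strategies are known to exist under both full information and bandit feedback. We determine exactly which delay sequences they survive. Under full information, the condition is that the feedback which never arrives has density zero; the rest may be arbitrarily late. Under bandit feedback, the condition is that the delays are tight in density, so any delay tending to infinity, however slowly, rules out optimistic universality. In both positive cases we give a strategy that needs no knowledge of the delays, and we characterize the learnable processes. We also exhibit a delayed process that is learnable with full information but not with bandit feedback, which is impossible without delays.

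## 1 Introduction

Universal consistency asks a procedure to approach optimal performance with no assumption on how outcomes depend on covariates. Stone (1977) established it for regression with independent data, and Hanneke (2021a) began its study for arbitrary covariate processes. Some processes defeat every procedure, so Hanneke (2021b) asked two questions about online learning. Which processes are learnable? Does a single procedure succeed on all of them? Blanchard (2022) answered both for noiseless labels, and Blanchard, Hanneke and Jaillet (2022) answered both for contextual bandits.

These results assume that each outcome is seen before the next decision. A lender, for instance, has no such guarantee. The same customer may return many times before the first loan is repaid, and the waiting time depends on the customer. To our knowledge, both questions have remained open for delayed feedback. Our answers are as follows.

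- With full information, one strategy learns whenever learning is possible, provided that only a vanishing fraction of the feedback is lost. The learnable processes are described by a coverage condition (Theorem 1).
- With bandit feedback, one strategy learns whenever learning is possible, provided that the delays are tight in density (Theorem 2).
- For a given delay sequence, each of these provisos is also necessary (Theorem 3).
- Delays can make a process unlearnable with bandit feedback while it remains learnable with full information (Theorem 4).

## 2 Setup and related literature

Let $\mathcal X$ be a separable metric space, and suppose there are $\ell\ge2$ arms. An *input process* $(X,D)=(X_t,D_t)_{t\ge1}$ consists of contexts $X_t\in\mathcal X$ and delays $D_t\in\{0,1,\dots,\infty\}$, with an arbitrary joint law. A *reward mechanism* is a probability kernel from $\mathcal X$ to $[0,1]^\ell$. Given the whole input process, the reward vectors $Y_t=(Y_{a,t})_{a\le\ell}$ are drawn independently from this kernel at $X_t$. Write $f_a(x)$ for the mean reward of arm $a$, and $f^*=\max_a f_a$.

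The rounds whose feedback is available in round $t$ are
$$O_t=\{s:s+D_s<t\}.$$
A strategy chooses an arm $I_t$ as a measurable function of $X_1,\dots,X_t$, its own independent randomization, and the time-stamped feedback from $O_t$. The feedback of round $s$ is $Y_s$ under *full information*, which includes classification with noisy labels. It is $Y_{I_s,s}$ under *bandit feedback*. The average regret is
$$r_T=\frac1T\sum_{t\le T}\big(f^*(X_t)-f_{I_t}(X_t)\big).$$

**Definition.** A strategy is *universally consistent* on $(X,D)$ if $r_T\to0$ almost surely for every reward mechanism. The process is *learnable* if some strategy, possibly tailored to its law, is universally consistent on it. A strategy is *optimistically universal* for a family of input processes if it is universally consistent on every learnable member.

For a sequence $u=(u_t)$, put
$$\|u\|=\limsup_T\frac1T\sum_{t\le T}|u_t|,\qquad \|u\|_*=\sup_T\frac1T\sum_{t\le T}|u_t|.$$
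The upper density of a set $S$ of rounds is $\operatorname{dens}(S)=\|1_S\|$. Let $\mathcal G$ be the set of simple functions with rational values in $[0,1]$ on the algebra generated by a countable base of $\mathcal X$. It is countable. For every finite Borel measure $\mu$, it approximates every measurable $[0,1]$-valued function in $L^1(\mu)$.

Without delays, learnability under either kind of feedback is equivalent to Hanneke's condition of *sublinear measurable visits*:

> **(SMV)** For every countable measurable partition of $\mathcal X$, the number of cells visited by $X_1,\dots,X_T$ is $o(T)$ almost surely.

Optimistically universal strategies exist in both cases (Blanchard, 2022; Blanchard and Jaillet, 2023; Blanchard, Hanneke and Jaillet, 2022). They do not exist for bandits with adversarial rewards (Blanchard, Hanneke and Jaillet, 2023). Our impossibility results use rewards that are deterministic and do not change with time. Hanneke (2021a) also studies self-adaptive learning, where labels stop after $n$ rounds and the limit in $n$ is taken after the limit in $T$.

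For nonparametric bandits, Yang and Zhu (2002) proved strong consistency of randomized allocation. Arya and Yang (2020a,b) allow unbounded delays, with independent contexts, continuous mean rewards, and tuning tied to a lower bound on the amount of feedback. Another line of work bounds regret in terms of the total delay or the number of outstanding observations (Joulani et al., 2013; Zimmert and Seldin, 2020; Ryabchenko et al., 2026). Such bounds are vacuous when delays grow linearly. Garrabrant et al. (2016) show that, under unbounded delays, a learner cannot in general match the average loss of a Bayes-optimal expert.

## 3 The proposed strategies

### 3.1 Combining forecasts

Both strategies use the following procedure. It receives countably many forecast sequences $e_i(t)\in[0,1]$, each computable in round $t$. It also receives a label $Z_s$ when the feedback of round $s$ arrives. Enumerate the pairs $(i,m)$ with $i\le m$ and call them *candidates*. In round $t$, proceed as follows.

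**Step 1. Test.** For $k\ge1$, call $(i,m)$ *$k$-rejected* if, for some $m\le T\le u\le t$ and $j\le T$,
$$\sum_{s\in O_u,\ s\le T}\operatorname{sign}\big(e_i(s)-e_j(s)\big)\big(e_i(s)-Z_s\big)>2^{-k}T .$$

**Step 2. Select.** Set $\phi_k(t)=e_i(t)$, where $(i,m)$ is the first candidate that is not $k$-rejected.

**Step 3. Merge.** Set $\psi_1=\phi_1$ and
$$\psi_{k+1}(t)=\begin{cases}\phi_{k+1}(t)&\text{if }\sum_{s\le t}|\phi_{k+1}(s)-\psi_k(s)|\le2^{1-k}t,\\ \psi_k(t)&\text{otherwise.}\end{cases}$$

**Step 4. Output** $\hat y_t=\psi_t(t)$.

For each accuracy $k$, Steps 1 and 2 will settle after finitely many labels, so it does not matter when those labels come. Step 3 uses no labels, and it limits the damage done by accuracies that have not yet settled. Steps 1 and 2 combine identification by enumeration (Gold, 1967) with Scheffé comparisons (Devroye and Lugosi, 2001). Checking forecasts against each other on unlabeled contexts is an idea from the self-adaptive rule of Hanneke (2021a), which also uses a countable dense family.

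### 3.2 Algorithms

**Strategy $\eta_1$ (full information).** Let $N_t=|\{s\in O_t:X_s=X_t\}|$. Let $L_{a,t}$ be the average of $Y_{a,s}$ over these $s$, or $0$ if there are none. For each arm, run the procedure with labels $Y_{a,s}$ and forecasts
$$e_{g,M}(t)=g(X_t)1\{N_t<M\}+L_{a,t}1\{N_t\ge M\},\qquad g\in\mathcal G,\ M\ge1 .$$
Pull an arm with the largest output.

**Strategy $\eta_2$ (bandit feedback).** Round $t$ has *level* $p\ge0$ if $2^p\le|\{s\le t:X_s=X_t\}|<2^{p+1}$. Let $S_p$ be the set of rounds of level $p$. A *session* consists of all rounds with a given context and level. Let $s^+$ be the next round after $s$ with the same context, if there is one. In a round $t$ of level $p$, proceed as follows.

**Step 1. Explore.** With probability $\pi_t=t^{-1/10}$, pull a uniformly random arm and omit Steps 4 and 5. Define
$$Z_{a,t}=(\ell/\pi_t)\,Y_{a,t}\,1\{\text{round }t\text{ explores arm }a\}.$$

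**Step 2. Estimate.** For a set $S$ of rounds, let $\hat f^S_{a,t}$ be the output of the procedure with forecasts $g(X_t)1_S(t)$, $g\in\mathcal G$, and labels $Z_{a,t}1_S(t)$. Put $\hat f_{a,t}=\hat f^{S_p}_{a,t}$.

**Step 3. Audit.** Compute
$$Q_p(t)=\sum_{s\in S_p:\ s,s^+\in O_t}\ \sum_a(Z_{a,s}-\hat f_{a,s})(Z_{a,s^+}-\hat f_{a,s}).$$

**Step 4. Exploit.** If $Q_p(t)\le2^{-p}t$, pull an arm maximizing $\hat f_{a,t}$. Call the round *greedy*.

**Step 5. Otherwise, learn locally.** Let $K_p=(p+1)^2$. If some arm has fewer than $K_p$ *received* trial rewards in the current session, pull the first such arm and call the round a *trial*. If not, pull an arm whose first $K_p$ received trial rewards have the largest average, and call the round *committed*.

Choosing between a global and a local rule according to multiplicity is due to Blanchard, Hanneke and Jaillet (2022). The product in Step 3 is the double-sampling estimate of a squared error (Baird, 1995). Exploration in Step 1 follows elapsed time. Exploration in Step 5 advances only when rewards arrive, as in Joulani et al. (2013) and Arya and Yang (2020b).

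## 4 Consistency of the proposed strategies

**Assumption 1 (little feedback is lost).** Almost surely, $\operatorname{dens}\{t:D_t=\infty\}=0$.

For $\theta\in(0,1]$, *mark* each round with probability $\theta$, independently of everything else. Given a countable measurable partition $\mathcal P$, call round $t$ *$\mathcal P$-blind* if no marked $s\in O_t$ has $X_s$ in the cell of $X_t$.

**Definition.** The input process is *$\theta$-covered* if, for every $\mathcal P$, the $\mathcal P$-blind rounds have density zero almost surely. It is *covered* if it is $\theta$-covered for every $\theta\in(0,1]$.

With no delays, being $1$-covered is exactly (SMV).

Let $\mathcal F_t$ be generated by the whole input process together with the rewards and randomization of rounds $1,\dots,t$.

**Lemma 1.** *Let Assumption 1 hold. Suppose $e_i(t)$ is $\mathcal F_{t-1}$-measurable, $Z_t$ is $\mathcal F_t$-measurable, $|Z_t|\le\ell t^{1/10}$, and $y_t=\mathrm E(Z_t\mid\mathcal F_{t-1})\in[0,1]$. If $\inf_i\|e_i-y\|=0$ almost surely, then $\|\hat y-y\|=0$ almost surely.*

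*Proof.* Write $\sigma_{ij}=\operatorname{sign}(e_i-e_j)$. For fixed $T$, the sets $O_u\cap[1,T]$ are nested and $\mathcal F_0$-measurable, so there are at most $T+1$ of them. By Azuma's inequality, a union bound and the Borel–Cantelli lemma, almost surely, for all large $T$,
$$\max_{i,j\le T}\ \sup_u\Big|\sum_{s\in O_u,\ s\le T}\sigma_{ij}(s)(Z_s-y_s)\Big|\le T^{3/4}.\tag{1}$$

Fix $k$. If $\|e_i-y\|<2^{-k}$, then by (1) the candidate $(i,m)$ is never $k$-rejected when $m$ is large. Rejections are permanent, so Step 2 settles on a candidate that is never rejected. Let $i$ be its index and fix $j$. Letting $u\to\infty$ in Step 1, and using (1) and Assumption 1, gives
$$\sum_{s\le T}\sigma_{ij}(s)(e_i(s)-y_s)\le2^{-k}T+o(T).$$
Since $|e_i-e_j|=\sigma_{ij}(e_i-y)+\sigma_{ij}(y-e_j)$, it follows that $\|e_i-y\|\le2^{-k}+2\|e_j-y\|$. Taking the infimum over $j$ yields $\|\phi_k-y\|\le2^{-k}$.

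Consequently $\|\phi_{k+1}-\phi_k\|<2^{1-k}$. By induction on $k$, we have $\psi_k(t)=\phi_k(t)$ for all large $t$. Considering the last $t\le T$ at which the inequality in Step 3 holds shows that $\|\psi_{k+1}-\psi_k\|_*\le2^{1-k}$. For $t\ge k$,
$$|\hat y_t-\psi_k(t)|\le\sum_{j\ge k}|\psi_{j+1}(t)-\psi_j(t)|.$$
Hence $\|\hat y-y\|\le2^{2-k}+2^{-k}$ for every $k$. ∎

Let $b_t$ be the indicator that no marked $s\in O_t$ has $X_s=X_t$. Define
$$\nu(A)=\sum_t2^{-t}P(X_t\in A),\qquad w_\theta(\delta)=\sup_{\nu(A)\le\delta}\mathrm E\,\|b_t1_A(X_t)\|_* .$$
The next lemma extends to delays the description of (SMV) through distinct contexts in Blanchard, Hanneke and Jaillet (2022).

**Lemma 2.** *If the process is $\theta$-covered, then $w_\theta(\delta)\to0$ as $\delta\to0$.*

*Proof.* Suppose not. Then there are $\epsilon>0$, sets $A_k$ and integers $1=H_0<H_1<\cdots$ such that $\nu(A_k)\le2^{-k-H_{k-1}}$ and $\mathrm EW_k>\epsilon$, where
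$$W_k=\max_{T\le H_k}\frac1T\sum_{t\le T}b_t1_{A_k}(X_t).$$
The probability that $A_k$ is visited by round $H_{k-1}$ is at most $2^{-k}$. Choose $\rho_k>0$ so that, with probability at least $1-2^{-k}$, distinct contexts among $X_1,\dots,X_{H_k}$ are more than $\rho_k$ apart.

The sets $A_k\setminus\bigcup_{j>k}A_j$ are disjoint. Split the $k$th into countably many measurable cells of diameter at most $\rho_k$, and add the rest of $\mathcal X$ as one cell. Call this partition $\mathcal P$.

By Borel–Cantelli, almost surely the following holds for all large $k$. Every $t\le H_k$ with $b_t1_{A_k}(X_t)=1$ exceeds $H_{k-1}$, has $X_t\notin\bigcup_{j>k}A_j$, and is $\mathcal P$-blind. Thus $W_k$ is at most the supremum, over $T>H_{k-1}$, of the fraction of $\mathcal P$-blind rounds up to $T$. So $W_k\to0$ almost surely, which contradicts $\mathrm EW_k>\epsilon$. ∎

### 4.1 Full information

Under delays, one unlucky local average may be reused for most of the elapsed time. Coverage controls this effect.

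**Lemma 3.** *If the process is covered, then for every reward mechanism and arm,*
$$\lim_{M\to\infty}\mathrm E\,\big\|(L_{a,t}-f_a(X_t))1\{N_t\ge M\}\big\|_*=0.$$

*Proof.* Fix $\gamma>0$, and call round $t$ *inaccurate* if $N_t\ge M$ and $|L_{a,t}-f_a(X_t)|>\gamma$. Condition on $(X,D)$. List the rewards at each distinct context $x$ in order of arrival, breaking ties by round. Let $G_x$ be the supremum of those $n\ge M$ for which the average of the first $n$ rewards is more than $\gamma$ from $f_a(x)$. Put $G_x=-1$ if there is no such $n$.

An inaccurate round has $N_t\le G_{X_t}$. The $G_x$ are conditionally independent, and Hoeffding's inequality gives, for $n\ge0$,
$$P(G_x\ge n\mid X,D)\le\sum_{j\ge\max(n,M)}2e^{-2\gamma^2j}\le\lambda e^{-\gamma^2n},\qquad\lambda=\frac{2e^{-\gamma^2M}}{1-e^{-2\gamma^2}}.$$

Take $M$ large enough that $\lambda<1$, and set $\theta=1-e^{-\gamma^2}$. Attach independent Bernoulli$(\lambda)$ variables $\zeta_x$ to the distinct contexts. If $\zeta_x=1$, let $G'_x$ be the number of unmarked arrivals at $x$ before the first marked one, extending the sequence of marks if necessary. If $\zeta_x=0$, let $G'_x=-1$.

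The $G'_x$ are conditionally independent, and $P(G'_x\ge n\mid X,D)=\lambda e^{-\gamma^2n}$. Moreover, $1\{N_t\le G'_{X_t}\}=b_t\zeta_{X_t}$. Stochastic domination therefore gives, for every $H$,
$$\mathrm E\max_{T\le H}\frac1T\sum_{t\le T}1\{t\text{ inaccurate}\}\le\mathrm E\max_{T\le H}\frac1T\sum_{t\le T}b_t\zeta_{X_t}.\tag{2}$$

Take a countable partition of $\mathcal X$ into cells of diameter at most $\rho$. Let the random set $A$ include each cell independently with probability $\lambda$. When the distinct contexts up to $H$ lie in different cells, their values $1_A(x)$ have the same conditional law as the $\zeta_x$. This event has probability tending to one as $\rho\to0$.

Also $\mathrm E\nu(A)=\lambda$, so $P(\nu(A)>\sqrt\lambda)\le\sqrt\lambda$. Hence (2) is at most $w_\theta(\sqrt\lambda)+\sqrt\lambda$. Letting $H\to\infty$, the expectation in the statement is at most $\gamma+w_\theta(\sqrt\lambda)+\sqrt\lambda$. Now let $M\to\infty$, apply Lemma 2, and let $\gamma\to0$. ∎

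**Theorem 1.** *Under Assumption 1, the following are equivalent:*

*a) the input process is learnable with full information;*

*b) it is covered;*

*c) $\eta_1$ is universally consistent on it.*

*Proof.* Clearly c) implies a).

Assume a), and fix $\theta$ and $\mathcal P$. Give each cell an independent uniform label in $\{1,2\}$. In a marked round, let the arm named by the label of the current cell pay $1$. Let all other rewards be $0$. For fixed labels this is a reward mechanism, so by Fubini's theorem a universally consistent strategy has $r_T\to0$ almost surely.

In a $\mathcal P$-blind round, the available feedback does not involve the label of the current cell. Given $(X,D)$ and the marks, such a round has expected regret at least $\theta/2$. Conditional bounded convergence shows that these rounds have density zero. This proves b).

Assume b). With $\theta=1/2$, we have $\mathrm E(b_t\mid X,D)\ge2^{-M}$ whenever $N_t<M$. By Jensen's inequality,
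$$\mathrm E\|1\{N_t<M\}1_A(X_t)\|_*\le2^Mw_{1/2}(\nu(A)).$$
Taking $A=\{|g-f_a|>\gamma\}$ gives
$$\mathrm E\big\|(g-f_a)(X_t)1\{N_t<M\}\big\|_*\le\gamma+2^Mw_{1/2}\Big(\gamma^{-1}\int|g-f_a|\,d\nu\Big).\tag{3}$$
Choose $M$ by Lemma 3, and then choose $\gamma$ and $g$ by (3) and Lemma 2. This makes $\mathrm E\|e_{g,M}(t)-f_a(X_t)\|_*$ arbitrarily small. Hence $\inf_{g,M}\|e_{g,M}(t)-f_a(X_t)\|=0$ almost surely.

By Lemma 1, the average estimation error of each arm tends to zero. The regret of a round is at most twice its largest estimation error, which proves c). ∎

The proof also shows that $\eta_1$ solves regression with bounded responses on every such process.

### 4.2 Bandit feedback

**Assumption 2 (tight delays).** Almost surely, $\kappa_M:=\operatorname{dens}\{t:D_t>M\}\to0$ as $M\to\infty$.

This implies Assumption 1. It holds for every stationary sequence of finite delays, including those with infinite mean.

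**Theorem 2.** *Under Assumption 2, the following are equivalent: the input process is learnable with bandit feedback; it is covered; $X$ satisfies (SMV); $\eta_2$ is universally consistent on it.*

*Proof.* A bandit strategy is also a full-information strategy, so learnability implies coverage. Coverage implies (SMV), because the first visit to a cell is blind. It remains to prove that $\eta_2$ is consistent under (SMV).

Exploratory rounds have density zero. A session of level $p$ has at most $2^p$ rounds, and at most $2^{-p}T$ such sessions begin by round $T$. Put $\Delta_t^2=\sum_a(\hat f_{a,t}-f_a(X_t))^2\le\ell$. A greedy round has regret at most $2\Delta_t$.

*Accuracy of the audit.* Let $\xi_{a,s}=Z_{a,s}-f_a(X_s)$. The term indexed by $s$ in $Q_p(t)$ equals
$$\Delta_s^2+\sum_a\xi_{a,s}\big(f_a(X_s)-\hat f_{a,s}\big)+\sum_a\xi_{a,s^+}\big(Z_{a,s}-\hat f_{a,s}\big).$$
The index set is $\mathcal F_0$-measurable, and $s\mapsto s^+$ is injective. The second and third terms are therefore martingale differences, indexed by $s$ and $s^+$ respectively, of size $O(t^{1/5})$. Azuma's inequality and Borel–Cantelli give an almost surely finite $C$ such that, for all $t$ and $p\le\log_2t$,
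$$\Big|Q_p(t)-\sum_{s\in S_p:\ s,s^+\in O_t}\Delta_s^2\Big|\le Ct^{4/5}.\tag{4}$$

*A fixed level.* Apply Lemma 2 to $X$ with zero delays and $\theta=1$, so that $b_t$ indicates a first visit. Then
$$\|1_{S_p}(t)1_A(X_t)\|_*\le2^p\|b_t1_A(X_t)\|_*.$$
Arguing as in (3), we get $\inf_g\|(g-f_a)(X_t)1_{S_p}(t)\|=0$ almost surely. Lemma 1 gives $\|\Delta_t1_{S_p}(t)\|=0$. By (4), the audit of level $p$ eventually always passes. Each fixed level thus contributes $o(T)$ regret, and it suffices to consider levels $p\ge P$ for large $P$.

Fix $M$, and write $\Lambda(T)=|\{u\le T:D_u>M\}|$.

*Greedy rounds.* For each level $p$, let $t$ be its last greedy round up to $T$, if there is one. By (4), the rounds counted in $Q_p(t)$ have total squared error at most $2^{-p}T+CT^{4/5}$. A round $s\le t$ in $S_p$ is left out for one of two reasons:

- It is the last visit to its context up to $t$. There are at most $2^{-p}T$ such rounds.
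- Some $u\in\{s,s^+\}$ with $u\le t$ is not in $O_t$. Then $D_u>M$ or $u\ge t-M$.

Sum over $P\le p\le\log_2T$. The greedy rounds of these levels have total squared error at most
$$(1+\ell)2^{1-P}T+2\ell\Lambda(T)+o(T).$$
By Cauchy–Schwarz, their contribution to $\limsup r_T$ is at most
$$2\big((1+\ell)2^{1-P}+2\ell\kappa_M\big)^{1/2}.\tag{5}$$

*Trials.* In one session, an arm has at most $K_p+M$ trials with delay at most $M$. Indeed, by the time of any further one, the first $K_p$ would have been received. Trials at levels $p\ge P$ therefore have upper density at most
$$\kappa_M+\ell\sum_{p\ge P}2^{-p}(K_p+M).\tag{6}$$

*Committed rounds.* Condition on $(X,D)$. A trial reward affects nothing before it arrives, and its arrival time does not depend on its value. Without changing the law of the interaction, we may therefore read the trial rewards of each session and arm, in order of arrival, from independent i.i.d. sequences.

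Fix $\gamma>0$. Call a session *bad* if, for some arm, the average of the first $K_p$ entries is more than $\gamma$ from its mean. These events are independent and have probability at most $\epsilon_p=\min(1,2\ell e^{-2\gamma^2K_p})$.

Let $\beta_p$ be the supremum over $J$ of the fraction of bad sessions among the first $J$ of level $p$, padding with good sessions if necessary. Rounding $J$ up to a power of two and bounding variances gives
$$\mathrm E\beta_p\le2\Big(\epsilon_p+\sum_{i\ge0}\sqrt{\epsilon_p2^{-i}}\Big)\le9\sqrt{\epsilon_p}.$$
Thus $\sum_p\beta_p<\infty$ almost surely. Bad sessions of levels $p\ge P$ occupy at most $T\sum_{p\ge P}\beta_p$ of the first $T$ rounds. Every other committed round has regret at most $2\gamma$.

Combine this with (5) and (6). Letting $P\to\infty$, then $M\to\infty$, and then $\gamma\to0$ gives $r_T\to0$ almost surely. ∎

### 4.3 Full information versus bandit feedback

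Assumptions 1 and 2 are the exact limits of optimistic universality, even if the strategy is told all the delays in advance.

**Theorem 3.** *Let $\mathcal X=[0,1]$, and let $d=(d_t)$ be a deterministic delay sequence with infinitely many finite terms. Consider the family of all input processes with $D=d$.*

*a) With full information, an optimistically universal strategy exists if and only if $\operatorname{dens}\{t:d_t=\infty\}=0$.*

*b) With bandit feedback, one exists if and only if $\lim_{M\to\infty}\operatorname{dens}\{t:d_t>M\}=0$.*

*Proof.* Sufficiency follows from Theorems 1 and 2. Necessity is proved in Appendices A.1 and A.2. ∎

For example, delays of order $\log\log t$ rule out optimistic universality for bandits, whereas delays of order $2^t$ do not rule it out under full information. A consistent bandit strategy must eventually stop testing most contexts individually. Under growing delays, an untested context can then recur many times before a new test reports.

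Knowing the law of the process does not always remove this difficulty.

**Theorem 4.** *There is an input process on $[0,1]$ with deterministic delays $d_t\le t$ that is learnable with full information but not with bandit feedback.*

*Proof.* See Appendix A.3. ∎

**Illustration 1.** Let $X_t=k$ for $2^k<t\le2^{k+1}$. Suppose the first $n_k=o(2^k)$ rounds of this block report immediately, and the others report at its end. For the partition into singletons, the whole block is blind if none of its first $n_k$ rounds is marked. Otherwise at most $n_k$ of its rounds are blind.

By Theorem 1 and the Borel–Cantelli lemmas, the process is learnable with full information exactly when $\sum_ke^{-cn_k}<\infty$ for every $c>0$. This fails for $n_k=\lceil\log k\rceil$, although $N_t\to\infty$ outside a set of density zero. So it is not enough for the amount of feedback in the current cell to diverge.

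**Illustration 2.** Let $X$ be stationary. The ergodic theorem gives $\mathrm E\|(g-f_a)(X_t)\|=\mathrm E|g-f_a|(X_1)$. Consider the bandit strategy that explores with probability $\pi_t$ and otherwise maximizes $\hat f^{\mathbb N}_{a,t}$. By Lemma 1, it is universally consistent under Assumption 1 alone. The mean rewards need only be measurable, and the delays may be arbitrarily long and depend on the contexts.

## 5 Conclusion

Optimistic universality tolerates arbitrarily late feedback under full information, but only tight delays under bandit feedback. In both regimes, coverage characterizes the learnable processes, and one strategy handles all of them.

Our results are asymptotic and concern finitely many arms, with delays that do not depend on actions or realized rewards. Outside the two regimes, we have not characterized the processes that a tailored strategy can learn. Theorem 4 shows that for bandits this will require a condition stronger than coverage.

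## A Appendix

### A.1 Proof of Theorem 3 when lost feedback has positive density

Suppose $S_\infty=\{t:d_t=\infty\}$ has positive upper density. We rule out optimistic universality under both kinds of feedback.

Choose disjoint infinite sets $B_1,B_2$ of density zero outside $S_\infty$. Draw independent uniform contexts on $S_\infty\cup B_1\cup B_2$, and use context $0$ elsewhere. In *world* $i\in\{1,2\}$, freeze the contexts drawn on $B_{3-i}$ and regard them as constants.

For any frozen values, world $i$ is learnable with bandit feedback. Pull the arms cyclically on $B_i$. This eventually supplies arbitrarily long i.i.d. samples for every arm. For bounded responses, the histogram estimate with $h_n\to0$ and $nh_n\to\infty$ converges almost surely in $L^2$ (Györfi et al., 2002, Theorem 23.1). Act greedily on these estimates in $S_\infty$. The conditional expected regret of such a round tends to zero, and Azuma's inequality gives total regret $o(T)$.

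The rounds with context $0$ form an ordinary bandit problem in which every reward arrives. There it suffices to cycle through the arms on a sparse infinite subset, and otherwise to pull the empirically best arm.

Now let arm $3-i$ pay $1$ at the frozen points of world $i$. Let arm $i$ pay $1$ at all other nonzero points, and let all remaining rewards be $0$. Couple the worlds by using the same draws. Almost surely their feedback is identical, so any strategy takes the same actions in both. In each round of $S_\infty$, its two regrets sum to at least $1$. By Fubini's theorem, it is inconsistent in one of the worlds for some frozen values. ∎

### A.2 Proof of Theorem 3 for delays that are not tight

It remains to treat bandit feedback when
$$\operatorname{dens}\{t:d_t=\infty\}=0,\qquad\rho:=\lim_M\operatorname{dens}\{t:d_t>M\}>0.$$
As in Blanchard, Hanneke and Jaillet (2023), we wait until the strategy has almost stopped exploring repeated contexts. We then use delays to replay some of them.

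Call a finite set $W$ of rounds a *burst* if $s+d_s\ge\max W$ for every $s\in W$. No feedback from a burst is available during it.

**Lemma 4.** *There are $c>0$ and integers $H_0=0$ and $2H_{r-1}\le n_r\le T_r<H_r$, with $T_r\ge cH_r$, such that for every $r\ge1$:*

*(i) at most $4^{-r}n_r$ rounds $s\le n_r$ have $s+d_s>T_r$;*

*(ii) $(T_r,H_r]$ contains $J_r$ disjoint bursts of equal size, with $1\le J_r\le4^{-r}n_r$, which together contain at least $cH_r$ rounds.*

*Proof.* First suppose $\operatorname{dens}\{t:d_t>\beta t\}>0$ for some $\beta\in(0,1]$. Then, for some $c'\in(0,1]$ and infinitely many $T$, the window $(T,(1+\beta)T]$ contains at least $c'T$ such rounds. Otherwise, summing over geometrically growing windows would give density zero. These rounds form a single burst.

Choose $n_r\ge\max(4^r,2H_{r-1})$ so large that at most $4^{-r}n_r$ of the first $n_r$ delays are infinite. Choose such a $T=T_r\ge n_r$ beyond all their finite arrival times, and put $H_r=\lfloor(1+\beta)T_r\rfloor$. The claims hold with $c=c'/2$.

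In the remaining case, $\operatorname{dens}\{t:d_t>\beta t\}=0$ for all $\beta>0$, and hence $|\{s\le n:s+d_s>n\}|=o(n)$. For any integer $h$, there are arbitrarily large $H$ such that at least $\rho H/2$ rounds up to $H$ have delay above $h^2$. Put $H_r=H$ and $n_r=T_r=\lfloor\rho H/8\rfloor$.

Cut $(T_r,H]$ into consecutive intervals of $h^2$ rounds, the last possibly shorter. Within each interval, group the rounds with delay above $h^2$ into sets of size $h$, discarding fewer than $h$. These sets are bursts. There are at most $H/h$ of them, and they contain at least $3\rho H/8-H/h-h$ rounds. Taking $h$ large, and then $H$ large, proves the claims with $c=\rho/16$. ∎

*Construction.* Call $(H_{r-1},H_r]$ epoch $r$. Choose $r_0$ such that $4^r\ge12\ell r$ for all $r\ge r_0$. Given a set $R\subset\{r_0,r_0+1,\dots\}$, put
$$k_r=1+|R\cap[1,r-1]|,\qquad m_r=\ell k_r\le\ell r.$$
Cut epoch $r$ into blocks of $m_r$ consecutive rounds, the last possibly shorter. Give each block $b$ an independent uniform context $V_b$, used in all its rounds, and an independent fair bit $\sigma_b$.

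For $r\ge r_0$, consider the full blocks inside $(n_r/2,n_r]$ whose feedback all arrives by $T_r$. By Lemma 4, their number is at least
$$\frac{n_r}{2m_r}-2-4^{-r}n_r\ge\frac{n_r}{4m_r}.$$
From them form $J_r$ disjoint *pools*, each containing
$$P_r=\Big\lfloor\frac{n_r}{4m_rJ_r}\Big\rfloor\ge\frac{n_r}{8m_rJ_r}$$
blocks. Declare each pooled block *special* independently with probability $1/P_r$. If $r\in R$ and pool $j$ has a special block, overwrite the contexts in burst $j$ by the context of the first such block.

Arm 1 always pays $1/2$. Arm 2 pays $\sigma_b$ at the context of a special block $b$. All other rewards are $0$. Let $\omega$ record the special blocks, their contexts and their bits. Fixing $\omega$ gives an input process and a reward mechanism. Call a round *ordinary* if it is neither in a special block nor overwritten.

*For every $R$ and almost every $\omega$, the process is learnable.* The expected number of rounds in special blocks of epoch $r$ is $m_rJ_r\le\ell r4^{-r}n_r$. Their number is therefore $o(n_r)$ almost surely. They lie after $n_r/2$, and $n_r$ grows at least geometrically, so they have density zero. Fix such an $\omega$, and take an arbitrary reward mechanism.

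Blocks up to round $T$ have length $O(\log T)$. Let $S$ be the set of ordinary rounds. Hoeffding's inequality and Borel–Cantelli give, almost surely,
$$\|(g-f_a)(X_t)1_S(t)\|\le\int_0^1|g-f_a|.$$
On $S$, explore with probability $\pi_t$ and otherwise maximize $\hat f^S_{a,t}$. By Lemma 1, the regret on $S$ is $o(T)$.

In a special block, pull each arm $k_r$ times. When its context is replayed, pull the empirically best arm. In the $k$th epoch $r$ of $R$, this arm has regret above $2\gamma$ with probability at most $2\ell e^{-2\gamma^2k}$. The number of overwritten rounds in that epoch with regret above $2\gamma$, divided by $T_r$, has expectation at most $2\ell c^{-1}e^{-2\gamma^2k}$. This is summable in $k$, so these rounds have density zero for every $\gamma>0$. The process is thus learnable.

*No strategy learns all these processes.* Suppose one does. We choose $R=\{r_1<r_2<\cdots\}$ inductively. All probabilities below include the randomness of $\omega$.

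Given $r_1,\dots,r_{k-1}$, run the strategy with $R=\{r_1,\dots,r_{k-1}\}$. Almost surely, a pull of arm 2 in an ordinary round costs $1/2$, and the other rounds have density zero. Consistency and bounded convergence imply
$$\mathrm E|\{t\le n:I_t=2\}|=o(n).$$

Call a pooled block *probed* if arm 2 is pulled during it. This event is independent of whether the block is special, because its status has no effect on the run before the first such pull or the end of the block. For $r>r_{k-1}$ we have $m_r=\ell k$, and so
$$\frac1{J_r}\sum_jP(\text{pool }j\text{ has a probed special block})\le\frac{\mathrm E|\{t\le n_r:I_t=2\}|}{J_rP_r}\le\frac{8\ell k}{n_r}\,o(n_r).$$
Choose $r_k>r_{k-1}$ for which the left side is at most $1/8$.

For the final infinite set $R$, the interaction up to $T_{r_k}$ has the same law. Averaged over $j$, the probability that pool $j$ has a special block but no probed special block is at least $1-e^{-1}-1/8>1/2$. On this event, flipping the bit of the replayed block changes neither the event nor any action up to the end of burst $j$. Each round of that burst then has conditional expected regret at least $1/4$.

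The expected average regret at $T=H_{r_k}$ is therefore at least $c/8$ for every $k$. However, consistency for almost every $\omega$ would give $\mathrm Er_T\to0$. ∎

### A.3 Proof of Theorem 4

Learnability is invariant under Borel isomorphisms, so we may take $\mathcal X=\{0,1,\dots\}\times[0,1]^{\mathbb N}$. Let $U=(U_1,U_2,\dots)$ have independent uniform coordinates, and put $\delta_k=2^{-k-4}$.

Episode $r\ge1$ consists of the rounds in $(2^r,2^{r+1}]$. Assign it an integer type $k=k(r)\in[0,r/4]$, with every type used infinitely often. Rounds 1 and 2 have a fixed context of type $0$ and no delay.

Given $U$, episode $r$ draws a list of $2^{r-2k}\ge2^{r/2}$ independent contexts $(k,x)$ as follows:

- $x_1,\dots,x_{r-1}$ are fresh uniform variables on $[0,1]$;
- $x_r$ is a fresh uniform variable on $[0,\delta_k]$;
- $x_i=U_i$ for $i>r$.

The episode runs through its list $4^k$ times. The first $2^k$ passes form stage one, and the rest form stage two. All feedback from a stage arrives at its end, so $d_t\le t$.

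*Full information suffices.* Let $v:\mathcal X\to[0,1]$ be measurable. By Hoeffding's inequality and Borel–Cantelli, its average over the list of episode $r$ is within $o(1)$ of its conditional mean given $U$. That mean is at most
$$\delta_k^{-1}\mathrm E\big(v(k,U)\mid U_{r+1},U_{r+2},\dots\big).$$
For fixed $k$, this converges almost surely to $\delta_k^{-1}\mathrm Ev(k,U)$, by reverse martingale convergence and the zero–one law. Hence
$$\|v(X_t)1\{\text{type}\le K\}\|\le2\delta_K^{-1}\sum_{k\le K}\mathrm Ev(k,U).$$
For $v=|g-f_a|$, a suitable $g\in\mathcal G$ makes this arbitrarily small.

In an episode of type $k>K$, stage one takes up a fraction at most $2^{-K}$ of the rounds. In stage two, the errors $|L_{a,t}-f_a(X_t)|$ are conditionally independent across the list, with mean at most $2^{-K/2}$. Another application of Hoeffding's inequality gives, almost surely,
$$\|(L_{a,t}-f_a(X_t))1\{\text{type}>K\}\|\le2(2^{-K}+2^{-K/2}).$$
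Apply Lemma 1 to the forecasts that use $g(X_t)$ on types at most $K$ and $L_{a,t}$ on the other types. Acting greedily on the outputs is universally consistent.

*Bandit feedback does not suffice.* Suppose some bandit strategy is universally consistent. Let arm 1 pay $1/2$, and let all arms beyond the second pay $0$. We will choose episodes $r_1<r_2<\cdots$, with $r_k$ of type $k$.

Given $r_k$, split $[0,\delta_k]$ into $2^{r_k+4}$ equal intervals and attach an independent fair bit to each. At $(k,x)$, arm 2 pays the bit of the interval containing $x_{r_k}$, and pays $0$ if $x_{r_k}>\delta_k$. On type $0$ it pays $0$. Call this random mechanism $f$. Let $f^{(k)}$ agree with $f$, except that arm 2 pays $0$ on all types at least $k$.

The mechanism $f^{(k)}$ involves only $r_1,\dots,r_{k-1}$. Under it, consistency implies that the expected number of pulls of arm 2 in an episode $r$ of type $k$ is $o(2^r)$. We can therefore choose $r_k$ so that, under $f^{(k)}$, the expected fraction of its list on which arm 2 is pulled in stage one is at most $1/8$.

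The event $\mathcal E=\{U_{r_j}>\delta_j\text{ for all }j\ge1\}$ has probability at least $15/16$. On $\mathcal E$, the mechanisms $f$ and $f^{(k)}$ agree at all contexts before episode $r_k$. They therefore lead to the same actions through stage one of that episode.

Pick a uniformly random member of the list. It shares its interval with another member with probability at most $1/16$. Thus, with probability at least $3/4$, the event $\mathcal E$ holds, the member is alone in its interval, and arm 2 is not pulled on it in stage one. On this event, its bit affects neither the event nor any action through the end of the episode. Each of its stage-two rounds then has conditional expected regret at least $1/4$.

Stage two is at least half of the episode, so the expected average regret at $T=2^{r_k+1}$ is at least $3/64$ for every $k\ge1$. This contradicts consistency for every fixed choice of the bits. ∎
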